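# A Short Convergence Proof for Nonconvex SAGA with Nonuniform Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the convergence theorem that Gao, Hajinezhad, Zhang, Kantaros and Zavlanos use for reduced variance deep reinforcement learning. The theorem says that SAGA with nonuniform sampling and constant stepsize has only stationary limit points, almost surely, and that its stationarity gap decays as $O(1/T)$. We bound the change of the potential for each possible sampled index and average once, at the end. No recursion for the expected gradient error, auxiliary parameter, or martingale theorem is needed. With the original potential, the proof lowers the constant in the rate from 200 to 2 and admits stepsizes up to $n$ times the printed bound. Two examples show that two conventions of the original proof, which its printed statement omits, cannot be dropped.

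## CCS CONCEPTS

• **Theory of computation → Nonconvex optimization**

## KEYWORDS

SAGA, Variance Reduction, Nonuniform Sampling

## 1 INTRODUCTION

Many learning problems ask for a stationary point of an average of $n$ smooth functions. The SAGA method [2] stores one gradient per function in a table and refreshes one entry per iteration. Gao et al. [4] apply a nonuniformly sampled version to deep Q-learning under temporal logic specifications. Their main result [4, Theorem 4.2] gives almost sure stationarity and a sublinear rate without convexity.

The proof in [4] has six stages:

1. a variance bound;
2. a descent estimate with a Young parameter $\tau$;
3. a recursion for the expected error of each stored gradient, with parameters $\tau_1,\dots,\tau_n$;
4. a check of two families of coefficient inequalities;
5. a conversion from step lengths to gradient norms;
6. the supermartingale convergence theorem.

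In this paper, we derive the theorem from one deterministic inequality. After a rescaling, an iteration erases the error of the sampled entry and then moves the $i$th error by at most $p_i\|G\|/5$. Here $p_i$ is the sampling probability and $G$ is the search direction. On squaring and summing, the growth of the errors becomes a $p$-weighted average, and so does the mean of the erased term. The two can therefore be compared directly. Stages 2–4 become a single computation with fixed numbers, and stages 5 and 6 disappear. The only probabilistic estimate is that a variance is at most a second moment.

The work closest to [4] is NESTT [5], which already contains a potential of this type and the sampling rule. Other analyses of nonconvex SAGA prove different statements. Those in [6, 10] obtain a better dependence on $n$, using potential weights defined by a recursion, and [10] also draws a second index per iteration. The frameworks in [3, 8] cover many estimators through parametrized error recursions. The recent short analysis [12] uses Bernstein's inequality and a potential over a window of past steps. It gives high probability bounds with a stepsize that depends on the horizon.

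The shortest related argument we know is the one for PAGE [7], also presented in [9]. It combines a descent inequality with a contraction of the expected estimation error. A cross term in that contraction vanishes for PAGE but not for SAGA, where it is usually split with Young parameters depending on the $p_i$, as in stage 3. We form no contraction and absorb the cross term with one fixed square. Our ingredients are all standard: the potential is that of [4], the variance bound goes back to [2], and the summability argument for almost sure convergence is folklore. Our contribution is the shorter way of combining them.

Section 2 fixes the method and its parameters, and Section 3 proves the theorem from a lemma whose proof is in Appendix A. Section 4 gives the two examples.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 SAGA with Nonuniform Sampling

Let $g_1,\dots,g_n:\mathbb R^d\to\mathbb R$ be differentiable, and consider
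$$\min_{x\in\mathbb R^d}\ g(x)=\frac1n\sum_{i=1}^n g_i(x).\tag{1}$$
Fix arbitrary starting points $x^1,y_1^0,\dots,y_n^0$. Iteration $r\ge1$ draws an index $i_r$, independently of the past, with $\mathbb P(i_r=i)=p_i$. It sets $x^{r+1}=x^r-\alpha G^r$, where
$$G^r=\frac1n\sum_{i=1}^n\nabla g_i(y_i^{r-1})+\frac{\nabla g_{i_r}(x^r)-\nabla g_{i_r}(y_{i_r}^{r-1})}{np_{i_r}}.\tag{2}$$
The table is updated by $y_{i_r}^r=x^r$ and $y_i^r=y_i^{r-1}$ for $i\ne i_r$.

We write $\mathbb E_r$ for expectation given $i_1,\dots,i_{r-1}$, and $\mathbb E$ for total expectation. Each iterate takes finitely many values, so all expectations at a fixed iteration are finite.

### 2.2 Problem Definition

As in [4], the parameters come from weights $\eta_i>0$:
$$\alpha=\frac1{\sum_k\eta_k},\qquad p_i=\alpha\eta_i,\qquad \eta_i\ge\frac{5L_i}{np_i},\tag{3}$$
where $L_i$ is a Lipschitz constant of $\nabla g_i$. Equivalently, $p$ is any positive probability vector and
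$$\alpha L_i\le np_i^2/5\quad\text{for all }i.\tag{4}$$
For $p_i\propto\sqrt{L_i}$, this reads $\alpha\le n\big(\sum_i\sqrt{5L_i}\big)^{-2}$. It therefore includes every stepsize $\alpha\le\big(\sum_i\sqrt{5L_i}\big)^{-2}$ printed in [4, (24)].

Our task is to prove [4, Theorem 4.2] in the setting of its original proof. That setting has two features which the printed statement does not show.

- The inequality in (3) is imposed in [4, Appendix B].
- The statement names Algorithm 1 of [4], which ascends in a dual variable. The iteration analyzed there is the descent iteration above [4, (37)–(38)].

Section 4 shows that the theorem is false if either feature is removed.

## 3 CONVERGENCE ANALYSIS

We work under the assumptions of [4].

**Assumptions A.**

A1. For each $i$ there is $L_i>0$ with $\|\nabla g_i(x)-\nabla g_i(y)\|\le L_i\|x-y\|$ for all $x,y$.

A2. $\inf g>-\infty$.

The stationarity gap is $\Psi^r=\mathbb E\|\nabla g(x^r)\|^2$. Define the scaled table errors and the potential by
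$$e_i^r=\frac{\nabla g_i(x^r)-\nabla g_i(y_i^{r-1})}{np_i},\qquad \Lambda^r=g(x^r)+4\alpha\sum_{i=1}^n\|e_i^r\|^2.$$
Since $4\alpha/(np_i)^2=4/(p_i\eta_in^2)$, this is exactly the potential of [4]. On average it obeys the usual decrease estimate of gradient descent.

**Lemma 3.1.** *Under A1 and (3), for every $r\ge1$,*
$$\mathbb E_r[\Lambda^{r+1}]\le\Lambda^r-\frac\alpha2\|\nabla g(x^r)\|^2.$$

Appendix A contains the proof. Both parts of the main theorem follow by summation.

**Theorem 3.2.** *Under Assumptions A and (3), the following hold.*

1. *Almost surely, $\nabla g(x^r)\to0$ and every limit point of $(x^r)$ is a stationary point of (1).*
2. *For every $T\ge1$ and $u$ uniform on $\{1,\dots,T\}$,*
$$\mathbb E_u[\Psi^u]\le\frac{2\,\mathbb E[\Lambda^1-\Lambda^{T+1}]}{\alpha T}\le\frac{200\,\mathbb E[\Lambda^1-\Lambda^{T+1}]}{\alpha T}.$$

*Proof.* Take expectations in Lemma 3.1 and sum over $r$. Since $\Lambda^{T+1}\ge\inf g$,
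$$0\le\frac\alpha2\sum_{r=1}^T\Psi^r\le\mathbb E[\Lambda^1-\Lambda^{T+1}]\le\Lambda^1-\inf g.$$
Dividing by $\alpha T/2$ gives part 2. Letting $T\to\infty$, monotone convergence shows that $\sum_r\|\nabla g(x^r)\|^2$ has finite expectation. The series is thus finite almost surely, so its terms tend to zero. Continuity of $\nabla g$ gives part 1. □

## 4 EXAMPLES

These examples concern only the formulation in Section 2.2 and play no part in the proof. In both, the table starts at $y_i^0=x^1$.

### 4.1 Case Study I: Unrestricted Weights

The printed stepsize bound does not suffice without the inequality in (3). Take $n=2$, $g_1(t)=g_2(t)=t^2/2$, $L_1=L_2=1$, and $(\eta_1,\eta_2)=(1/5,\,99/5)$. Then $p_1=1/100$ and $\alpha=1/20=(\sum_i\sqrt{5L_i})^{-2}$.

From $x^1=1$, either draw moves the iterate to $19/20$ and leaves the table unchanged. The first scaled error becomes $-5/2$, so $\Lambda^2\ge5/4>1/2=\Lambda^1$. Part 2 fails for $T=1$, because its right side is negative.

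### 4.2 Case Study II: Ascent in the Dual Variable

Take $n=1$, $x=(\theta,\lambda)\in\mathbb R^2$, and
$$g(x)=20\theta\lambda-\tfrac12\lambda^2+11\max(\|x\|-2,0)^2.$$
Assumptions A hold with $L_1=43$, and $\alpha=1/400$ satisfies both (4) and the printed bound. In the disc $\|x\|<2$, descent in $\theta$ with simultaneous ascent in $\lambda$ is the map
$$\theta'=\theta-\lambda/20,\qquad \lambda'=\lambda+(20\theta-\lambda)/400=\lambda+\theta'/20.$$
It preserves $\theta^2-\theta\lambda/20+\lambda^2$, since the old and new values both equal $\theta\theta'+\lambda^2$.

From $(1,0)$, the iterates therefore stay on an ellipse inside the disc, on which $\nabla g\ne0$. They have limit points and none is stationary, so part 1 fails. Part 2 fails too, since $\Lambda^2\ge g(1,1/20)>0=\Lambda^1$. Descent–ascent needs different hypotheses; see [11] for an analysis of that kind.

## 5 CONCLUSION

We proved the convergence theorem of [4], for the iteration and parameters analyzed there, by averaging one deterministic inequality. The potential is unchanged, and the constant in the rate improves from 200 to 2.

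## REFERENCES

[1] D. P. Bertsekas. 1999. *Nonlinear Programming* (2nd ed.). Athena Scientific.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien. 2014. SAGA: A Fast Incremental Gradient Method with Support for Non-Strongly Convex Composite Objectives. In *NIPS*. arXiv:1407.0202.

[3] D. Driggs, J. Liang, and C.-B. Schönlieb. 2019. On Biased Stochastic Gradient Estimation. arXiv:1906.01133.

[4] Q. Gao, D. Hajinezhad, Y. Zhang, Y. Kantaros, and M. M. Zavlanos. 2019. Reduced Variance Deep Reinforcement Learning with Temporal Logic Specifications. In *ICCPS*. doi:10.1145/3302509.3311053.

[5] D. Hajinezhad, M. Hong, T. Zhao, and Z. Wang. 2016. NESTT: A Nonconvex Primal-Dual Splitting Method for Distributed and Stochastic Optimization. In *NIPS*. arXiv:1605.07747.

[6] S. Horváth and P. Richtárik. 2019. Nonconvex Variance Reduced Optimization with Arbitrary Sampling. In *ICML*. arXiv:1809.04146.

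[7] Z. Li, H. Bao, X. Zhang, and P. Richtárik. 2021. PAGE: A Simple and Optimal Probabilistic Gradient Estimator for Nonconvex Optimization. In *ICML*. arXiv:2008.10898.

[8] Z. Li and P. Richtárik. 2020. A Unified Analysis of Stochastic Gradient Methods for Nonconvex Federated Optimization. arXiv:2006.07013.

[9] A. Lodhi. 2026. Variance Reduction Note 3: The Convergence of PAGE. arXiv:2611.01523.

[10] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. 2016. Fast Incremental Method for Nonconvex Optimization. arXiv:1603.06159.

[11] H.-T. Wai, M. Hong, Z. Yang, Z. Wang, and K. Tang. 2019. Variance Reduced Policy Evaluation with Smooth Function Approximation. In *NeurIPS*.

[12] F. Zhu, R. W. Heath Jr., and A. Mitra. 2026. A Short and Unified Convergence Analysis of the SAG, SAGA, and IAG Algorithms. In *ICML*. arXiv:2602.05304.

## A PROOF OF LEMMA 3.1

*Proof.* Write $x,G,e_i,j$ for $x^r,G^r,e_i^r,i_r$, and let $V=\sum_ip_i\|e_i\|^2=\mathbb E_r\|e_j\|^2$. The table update gives
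$$e_i^{r+1}=\mathbf 1_{i\ne j}\,e_i+\frac{\nabla g_i(x-\alpha G)-\nabla g_i(x)}{np_i}.$$
By A1 and (4), the last term has norm at most $p_i\|G\|/5$. Squaring, summing over $i$, and using $p_i^2\le p_i$, we get
$$\begin{aligned}\sum_i\|e_i^{r+1}\|^2-\sum_i\|e_i\|^2&\le-\|e_j\|^2+\sum_ip_i\Big(\tfrac25\|e_i\|\|G\|+\tfrac1{25}\|G\|^2\Big)\\&\le-\|e_j\|^2+\tfrac23V+\tfrac1{10}\|G\|^2,\end{aligned}\tag{5}$$
where the second step adds $\frac23\big(\|e_i\|-\frac3{10}\|G\|\big)^2$ to each bracket.

By (4) again, $\nabla g$ is Lipschitz with constant $L=\frac1n\sum_iL_i\le\frac1{5\alpha}$. The Taylor bound $g(x+h)\le g(x)+\langle\nabla g(x),h\rangle+\frac L2\|h\|^2$ for such functions [1, Proposition A.24] gives
$$g(x^{r+1})-g(x)\le-\alpha\langle\nabla g(x),G\rangle+\tfrac\alpha{10}\|G\|^2.$$
Adding $4\alpha$ times (5), we obtain, for every value of $j$,
$$\Lambda^{r+1}-\Lambda^r\le\alpha\Big(-\langle\nabla g(x),G\rangle+\tfrac12\|G\|^2+\tfrac83V-4\|e_j\|^2\Big).\tag{6}$$

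Finally, (2) says that $G=\nabla g(x)+e_j-\mathbb E_re_j$. Hence $\mathbb E_rG=\nabla g(x)$ and $\mathbb E_r\|G\|^2\le\|\nabla g(x)\|^2+V$. Averaging (6) over $j$ yields
$$\mathbb E_r[\Lambda^{r+1}]-\Lambda^r\le-\tfrac\alpha2\|\nabla g(x)\|^2+\alpha\big(\tfrac12+\tfrac83-4\big)V\le-\tfrac\alpha2\|\nabla g(x)\|^2.\qquad\square$$
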